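# Global Convergence of Harmonic Ritz Restarts for Interior Eigenvalues of Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

The Lanczos process restarted with harmonic Ritz vectors is studied for a real symmetric matrix, in exact arithmetic, with a target that is not an eigenvalue. Each restart is assumed to retain a prescribed number of the nearest harmonic Ritz values on each side of the target, and each cycle to take at least two new steps. It is proved that the corresponding eigenvalues are found from every starting vector with a component in each of their eigenspaces. After an explicit delay, logarithmic in those components and otherwise independent of the order of the matrix, the eigenvector errors obey the bound of the best polynomial filter whose degree is the cycle length. This rate is sharp. The accompanying minimum residual method converges at a rate set by the first unwanted eigenvalues, uniformly in the right hand side. If ordinary Ritz values are used instead, the eigenvalue nearest the target can be missed for an open set of starting vectors.

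KEY WORDS: Krylov subspace, harmonic Ritz values, thick restart, interior eigenvalues, minimum residual, deflation

## 1. Introduction

Suppose that a few interior eigenvalues of a large symmetric matrix $A$ are wanted, that $A$ cannot be factored, and that only a few vectors can be stored. The usual remedy is to restart the Lanczos process, and one must then decide what to keep.

Paige, Parlett and van der Vorst [16] studied the zeros of the minimum residual (MR) polynomial and named them *harmonic* Ritz values. They showed that these values approach the eigenvalues next to the target monotonically and determine Lehmann's intervals. Their paper closes with Morgan's suggestion [12] that harmonic Ritz vectors are the better ones to keep at a restart. This suggestion became the basis of standard methods for eigenvalues [13,15] and for linear systems, among them GMRES-DR [14] and its symmetric form Minres-DR [1]. Monotonicity shows that the retained values have limits. It does not say what the limits are, or how long one must wait for them.

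For *extreme* eigenvalues Sorensen [17] proved global convergence of the restarted Lanczos process under a technical assumption, which Aishima [2] removed. As the recent account in [5] points out, these results give no rate. Aishima [3] also carried this qualitative kind of analysis over to projection methods restarted with harmonic Ritz pairs. Rates are known for a filter polynomial fixed in advance [4], and for an extreme Ritz value that has already passed the neighboring eigenvalue [11]. The error bounds for harmonic Ritz pairs in [10] start from a subspace that is already close to an eigenvector. We know of no earlier bound on the number of harmonic restarts needed to find prescribed interior eigenvalues from an arbitrary start.

The obstacle is easy to see. At the end of the spectrum every discarded value lies on the same side of the wanted eigenvalues. In the interior they lie on both sides, so a restart can damp a wanted eigenvector relative to its unwanted neighbor. We show that with ordinary Ritz values the process can then converge to the wrong eigenvalues.

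Our main result is that harmonic Ritz values, retained in prescribed numbers on each side of the target, never do this. The product of all the restart polynomials grows geometrically, relative to the MR residual, at *every* point between the first unwanted eigenvalues on the two sides. The estimate holds from the first cycle and does not involve the sizes of the components of the starting vector. It yields a global bound for the eigenpairs. It also yields a deflated bound for linear systems that makes no assumption on the accuracy of the retained vectors.

Section 2 describes the process in terms of polynomials. The growth estimate is proved in Section 3 and applied to eigenpairs in Section 4. Section 5 shows that the final rate is sharp, and Section 6 examines other restart rules. Rounding errors are not considered.

## 2. Notation for Restarted Krylov Subspaces

Let $A$ be real and symmetric. We shift the target to zero, assume that $A$ is then nonsingular, and scale so that $\|A\|<1$. The scaling does not affect the methods. Put $\kappa\equiv\|A^{-1}\|>1$. Write the unit starting vector as $b=\sum c_iu_i$, with $c_i>0$ and with orthonormal eigenvectors $u_i$ belonging to distinct eigenvalues

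$$\cdots<\lambda_{-2}<\lambda_{-1}<0<\lambda_1<\lambda_2<\cdots .$$

From now on *eigenvalue* means one of these. Thus a multiple eigenvalue is counted once, and one absent from $b$ is not counted. We write

$$\int f\equiv\sum_i c_i^2f(\lambda_i),\qquad \|f\|^2\equiv\int|f|^2=\|f(A)b\|^2 .$$

The polynomials of degree at most $m$ form the space $\mathbb P_m$, and $\mathcal K^m(v)\equiv\operatorname{span}\{v,Av,\dots,A^{m-1}v\}$.

We need the following facts from [16, Section 5]. Suppose that $\mathcal K^m(v)$ is not invariant, and let $R\in\mathbb P_m$ minimize $\|R(A)v\|$ subject to $R(0)=1$. Then

$$R(A)v\perp A\mathcal K^m(v),\qquad R(\lambda)=\prod(1-\lambda/\theta), \tag{2.1}$$

where $1/\theta$ runs through the Ritz values of $A^{-1}$ from $A\mathcal K^m(v)$. These are distinct. One of them may be zero; it contributes the factor 1 and is ignored. (That case follows by continuity in the target.) The $\theta$ are the harmonic Ritz values. The harmonic Ritz vector for $\theta$ is

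$$y=\big[R(\lambda)/(1-\lambda/\theta)\big]_{\lambda=A}\,v, \tag{2.2}$$

and $Ay$ is the corresponding Ritz vector of $A^{-1}$.

**The restarted process**

Put $D_0\equiv1$. Cycle $t=1,2,\dots$ works in $\mathcal K_t\equiv\mathcal K^{m_t}(D_{t-1}(A)b)$. It produces the MR polynomial $R_t$ and harmonic Ritz pairs $(\theta_i^{(t)},y_i^{(t)})$, indexed outwards from zero like the eigenvalues. The restart retains $j_t$ of them. Write

$$R_t=\tilde R_t\,p_t,\qquad D_t\equiv p_tD_{t-1},$$

where $\tilde R_t$ contains the retained factors in (2.1) and $p_t$ the discarded ones. By (2.2) the retained vectors span $\mathcal K^{j_t}(D_t(A)b)$, and the next cycle extends this subspace. This description of the restart is Morgan's [13].

Fix integers $k_+,k_-\ge0$ and $s\ge2$, and put $k\equiv k_++k_-$. Except in Section 6 and part of Lemma 5 we make two assumptions.

**(A)** Every restart retains the $k_+$ smallest positive and the $k_-$ largest negative harmonic Ritz values, or all those on a side that has fewer. It may retain any others as well.

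**(B)** Every cycle takes at least $s$ new steps: $m_1\ge k+s$ and $m_{t+1}\ge j_t+s$.

The *basic process* retains nothing else and has equality in (B). It stores at most $k+s+1$ Lanczos vectors, and each cycle after the first costs $s$ products with $A$.

Define the *window*

$$J\equiv(a_-,a_+),\qquad a_+\equiv\lambda_{k_++1},\quad a_-\equiv\lambda_{-k_--1},$$

taking $a_+=1$ or $a_-=-1$ if the eigenvalue named does not exist. Its width is $\omega\equiv a_+-a_-$, and $d(x)\le1$ denotes the distance from $x\in J$ to its nearer end. The eigenvalues in $J$ form the *wanted* set $W$, and the others form $U$.

The minimax principle for $A^{-1}$ gives two properties, and their mirror images for negative indices.

**(I)** If $\theta_i^{(t)}$ exists, with $i>0$, then so does $\lambda_i$, and $\theta_i^{(t)}\ge\lambda_i\ge1/\kappa$.

**(II)** If also $i\le k_+$, then $\theta_i^{(t+1)}$ exists and $\theta_i^{(t+1)}\le\theta_i^{(t)}$.

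By (I), $D_t$ has no zero in $J$. If some $\mathcal K_t$ is invariant it therefore contains every wanted eigenvector, and the process ends with exact answers. We assume this does not happen.

**The polynomials**

Let $q_t^+\equiv\prod_{1\le i\le k_+}(1-\lambda/\theta_i^{(t)})$, the product being over the values that exist. Define $q_t^-$ in the same way, and put

$$q_t\equiv q_t^+q_t^-,\qquad F_t\equiv R_tD_{t-1}=\tilde R_tD_t,\qquad P_t\equiv F_t/q_t,\qquad r_t\equiv F_t(A)b .$$

For $t=0$ these polynomials, and $\tilde R_0$, equal 1. The vector $r_t$ is the shortest one in $r_{t-1}+A\mathcal K_t$. It is the residual of the MR method with deflated restarting, under rule (A), for the right hand side $b$. In particular $\|r_t\|\le1$.

We call $P_t$ the *restart polynomial*. For the basic process it equals $D_t$. Its zeros are values $\theta_i^{(\tau)}$ with $\tau\le t$ and with $i>k_+$ or $i<-k_-$. They are real and lie outside $J$, so $P_t>0$ on $J$. If $k_+>0$ then, by (II), every positive zero of $P_t$ also exceeds $\theta_{k_+}^{(t)}$.

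Let $\mathcal F_t\equiv D_{t-1}\mathbb P_{m_t}$, with complex coefficients allowed. If $q$ divides $\tilde R_t$ and $\deg w\le\deg q$, then by (B)

$$wF_t/q\in\mathcal F_t\quad(t\ge1),\qquad \psi\,wF_t/q\in\mathcal F_{t+1}\quad(t\ge0,\ \psi\in\mathbb P_s). \tag{2.3}$$

Our estimates rest on the following identity.

**Lemma 1** *If $f_1,f_2\in\mathcal F_t$ and $z\in\mathbb C$ is not an eigenvalue, then*

$$f_2(z)\int F_tf_1\frac{\lambda}{\lambda-z}=f_1(z)\int F_tf_2\frac{\lambda}{\lambda-z}.$$

*Proof* Write $f_i=D_{t-1}\pi_i$. The polynomial $\pi_2(z)\pi_1-\pi_1(z)\pi_2$ vanishes at $z$. Hence $f_2(z)f_1-f_1(z)f_2=(\lambda-z)D_{t-1}\pi$ with $\pi\in\mathbb P_{m_t-1}$, and $\int F_t\lambda D_{t-1}\pi=0$ by (2.1). ■

## 3. The Growth of the Restart Polynomial

For $x\in J$ define

$$\gamma(x)\equiv\frac{(s-1)^2(x-a_-)(a_+-x)}{256+24(s-1)\,\omega}. \tag{3.1}$$

**Theorem 1** *Under (A) and (B), for every $t\ge1$ and every $x\in J$,*

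$$\frac{\|r_t\|}{P_t(x)}\le\sqrt t\left(\frac{20\kappa}{d(x)}\right)^{6k+2}e^{-\gamma(x)t}. \tag{3.2}$$

Since $P_t(0)=1$ and $d(0)\ge1/\kappa$, we obtain at once a bound for linear systems.

**Corollary 1** *Under (A) and (B), the MR residuals for a unit right hand side satisfy*

$$\|r_t\|\le\sqrt t\,(20\kappa^2)^{6k+2}e^{-\gamma(0)t}.$$

The exponent depends only on $s$ and the ends of the window. For $J=(-a,a)$ it is of order $\min(s^2a^2,sa)$ per cycle. Tiny eigenvalues inside the window cost a delay proportional to $(k+1)\log(2\kappa)/\gamma(0)$, however they are clustered and however weakly they appear in $b$.

**Justification**

We show that $|P_t|/\|r_t\|$ grows geometrically at a point off the real axis, and that it cannot become very small inside the window. Because the zeros of $P_t$ are real, these two facts force growth inside the window. Put $s'\equiv s-1$.

**Lemma 2** *Let $z=x+i\eta$ with $x\in J$, and let either $\eta=8/s'$ or $8/s'\le\eta\le1$. Then*

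$$\|r_t\|\le\eta^{-1}(10\kappa)^{k+1}e^{-ts'\eta/8}\,|P_t(z)|.$$

*Proof* Let $C_j(\lambda)$ be the Chebyshev polynomial of degree $j$ evaluated at $(\lambda-x)/2$, and write $\eta=2\sinh\beta$. Then $|C_j|\le1$ on the spectrum, and

$$C_j(z)=i^j\big(e^{j\beta}+(-1)^je^{-j\beta}\big)/2,\qquad C_j(\bar z)=(-1)^jC_j(z).$$

So $\Psi\equiv C_s/C_s(z)+C_{s-1}/C_{s-1}(z)$ has $\Psi(z)=2$ and $\Psi(\bar z)=0$. On the spectrum one of its terms is real and the other imaginary, and

$$|\Psi|\le\sqrt2/\sinh(s'\beta)\le e^{-s'\eta/8}. \tag{3.3}$$

For the last inequality, if $\eta=8/s'$ then $\sinh(s'\beta)\ge s'\sinh\beta=4>\sqrt2\,e$. In the other case $s'\beta\ge3s'\eta/8\ge3$, and $\sinh v\ge\sqrt2\,e^{v/3}$ for $v\ge3$.

Put $N_t\equiv\|\lambda F_t/(\lambda-z)\|$. For real $\lambda$ we have $\operatorname{Im}[z\lambda/(\lambda-z)]=\eta\lambda^2/|\lambda-z|^2$, so

$$\Big|\int F_t^2\frac{\lambda}{\lambda-z}\Big|\ge\frac{\eta}{|z|}N_t^2 .$$

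Apply Lemma 1 with $f_1=F_t$ and $f_2=\lambda\Psi F_{t-1}/(\lambda-\bar z)$, which lies in $\mathcal F_t$ by (2.3). Here $|f_2(z)|=|z||F_{t-1}(z)|/\eta$, and $\|f_2\|\le e^{-s'\eta/8}N_{t-1}$ by (3.3). The Cauchy–Schwarz inequality gives

$$|F_{t-1}(z)|\,N_t^2\le|F_t(z)|\,N_t\,e^{-s'\eta/8}N_{t-1}.$$

Since $N_0\le1/\eta$, it follows that $N_t\le\eta^{-1}e^{-ts'\eta/8}|F_t(z)|$. Finally $|z|\le9$, so $\|r_t\|\le10\kappa N_t$ and $|q_t(z)|\le(10\kappa)^k$. ■

The next lemma is the delicate one. It has to cover cycles in which the retained values are far from the wanted eigenvalues, or have almost converged to unwanted ones.

**Lemma 3** *For $x\in J$ and $t\ge1$,*

$$\|r_t\|\le\sqrt t\,\big(10\kappa/d(x)\big)^{6k+2}P_t(x).$$

*Proof* Replacing $A$ by $-A$ if necessary, let $x\ge0$. Write

$$j\equiv k_+,\quad a\equiv a_+,\quad h\equiv(a-x)/2,\quad x'\equiv x+h,\quad B\equiv10\kappa/d(x),$$

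so that $10\kappa\le B$ and $5\kappa/h\le B$. Let $G_\tau\equiv F_\tau/q_\tau^+=P_\tau q_\tau^-$. Since $0<q_t^-(x)\le(2\kappa)^{k_-}$, it is enough to prove

$$\|r_t\|^2\le t\,B^{12j+4}\,G_t(x)^2. \tag{3.4}$$

Each $G_\tau$ has only real zeros, none of them in $[0,a)$, and $G_\tau(0)=1$. Hence $\log G_\tau$ is concave on $[0,a)$, and

$$G_\tau(z_1)\ge\min\{1,G_\tau(z_2)\}\qquad(0\le z_1\le z_2<a). \tag{3.5}$$

If $G_t(x')\ge1$, then (3.4) follows from $\|r_t\|\le1$. Otherwise let $t_*\ge0$ be the last index before $t$ with $G_{t_*}(x')\ge1$.

By Chebyshev's growth inequality [7], a polynomial of degree at most $j$ bounded by 1 on $[x,x']$ is bounded by $(4/h)^j$ at zero. Since $q_{t_*}^+(0)=1$, we can choose $z\in[x,x']$, not an eigenvalue, with $|q_{t_*}^+(z)|\ge(h/5)^j$. Then (3.5) gives

$$|F_{t_*}(z)|\ge(h/5)^j. \tag{3.6}$$

By (3.5) again, it suffices to prove (3.4) with $G_t(z)$ in place of $G_t(x)$. From now on $t_*<\tau\le t$, and $\hat G_\tau\equiv G_\tau/G_\tau(z)$.

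*Step 1: a bound just outside the window.* Since $G_\tau(x')<1$, the polynomial $G_\tau$ has a positive zero. Therefore $\deg q_\tau^+=j$, and $\lambda_1,\dots,\lambda_{j+1}$ exist. Let $M_\tau\equiv\max\{a,\theta_j^{(\tau)}\}$, or $M_\tau\equiv a$ if $j=0$. These numbers do not increase with $\tau$, and $G_\tau$ has no zero in $[0,M_\tau)$. We claim that

$$|\hat G_\tau|\le1\quad\text{on}\quad Z_\tau\equiv[\,a,\ M_\tau+(M_\tau-x')/4\,]. \tag{3.7}$$

Let $\lambda\in Z_\tau$. For each zero $\xi$ of $G_\tau$, the number $v_\xi\equiv(\lambda-x')/(x'-\xi)$ is at least $-5/4$. Now $|1+v|\le e^v$ for $v\ge-5/4$, so

$$\frac{|G_\tau(\lambda)|}{G_\tau(x')}=\prod_\xi|1+v_\xi|\le\exp\Big((\lambda-x')\frac{G_\tau'(x')}{G_\tau(x')}\Big)\le1 .$$

The derivative here is negative because $\log G_\tau$ is concave and $G_\tau(x')<G_\tau(0)$. Also $G_\tau(x')\le G_\tau(z)$ by (3.5). This proves (3.7).

*Step 2: a weight that removes the wanted positive eigenvalues.* Put

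$$w^+\equiv\prod_{i=1}^j(1-\lambda/\lambda_i),\qquad\sigma_\tau\equiv q_\tau^+w^+\frac{\lambda}{\lambda-z},\qquad V_\tau\equiv\int\hat G_\tau^2\sigma_\tau .$$

On the spectrum, $\sigma_\tau$ vanishes in $(0,a)$, can be negative only in $[a,M_\tau]$, and satisfies $|\sigma_\tau|\le S\equiv(2\kappa)^{2j}/h$. By (3.7),

$$\int\hat G_\tau^2\max(\sigma_\tau,0)\le V_\tau+S. \tag{3.8}$$

Lemma 1 at the point 0, with $f_1=F_\tau$ and $f_2=w^+G_\tau$, gives $\|r_\tau\|^2=\int G_\tau^2\sigma_\tau(1-z/\lambda)$. At eigenvalues outside $(0,a)$ we have $0<1-z/\lambda\le2\kappa$. Hence

$$\|r_\tau\|^2\le2\kappa\,G_\tau(z)^2\,(V_\tau+S). \tag{3.9}$$

*Step 3: the first cycle after $t_*$.* Let $\tau=t_*+1$. Lemma 1 with $f_1=w^+G_\tau$ and $f_2=F_{t_*}$ gives

$$F_{t_*}(z)\,G_\tau(z)\,V_\tau=\int F_\tau F_{t_*}\frac{w^+(z)\lambda}{\lambda-z}.$$

The fraction has modulus at most $\kappa^j/h$ at every eigenvalue, because at $\lambda_1,\dots,\lambda_j$ its denominator cancels a factor of $w^+(z)$. Using (3.6) and $\|r_{t_*}\|\le1$ we get

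$$|V_\tau|\le(5\kappa/h)^jh^{-1}\,\|r_\tau\|/G_\tau(z).$$

With (3.9) this gives $V_\tau^2\le Q(V_\tau+S)$, where $Q\equiv2\kappa(5\kappa/h)^{2j}h^{-2}$. Therefore

$$V_{t_*+1}\le Q+S. \tag{3.10}$$

*Step 4: the later cycles.* Let $\tau>t_*+1$. Lemma 1 with $f_1=w^+G_\tau$ and $f_2=w^+G_{\tau-1}$ gives $V_\tau=\int\hat G_\tau\hat G_{\tau-1}\sigma_\tau$. Hence

$$V_\tau=\int\hat G_{\tau-1}^2\sigma_\tau-\int(\hat G_\tau-\hat G_{\tau-1})^2\sigma_\tau\le\int\hat G_{\tau-1}^2\sigma_\tau+S, \tag{3.11}$$

since both normalized polynomials take values in $[0,1]$ on $[a,M_\tau]$.

We next compare $\sigma_\tau$ with $\sigma_{\tau-1}$ at eigenvalues outside $Z_{\tau-1}$. Fix $i$ with $1\le i\le j$, and write $\theta=\theta_i^{(\tau-1)}$ and $\theta'=\theta_i^{(\tau)}\le\theta$. At a negative eigenvalue,

$$\frac{1-\lambda/\theta'}{1-\lambda/\theta}\le\frac{1+1/\theta'}{1+1/\theta}. \tag{3.12}$$

An eigenvalue $\lambda$ to the right of $Z_{\tau-1}$ can exist only if $\theta<1$. It satisfies

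$$\lambda-\theta\ge(M_{\tau-1}-\theta)+(M_{\tau-1}-a+h)/4\ge(|\theta-a|+h)/4,$$

and so

$$\frac{1-\lambda/\theta'}{1-\lambda/\theta}\le\frac{\theta}{\theta'}\Big(1+\frac{\theta-\theta'}{|\theta-a|+h}\Big)^4\le\frac{\theta}{\theta'}\exp\Big(4\int_{\theta'}^{\theta}\frac{dv}{|v-a|+h}\Big). \tag{3.13}$$

The last step uses $|v-a|\le|\theta-a|+\theta-v$.

Let $\Lambda_\tau\ge1$ be the product over $i$ of the right side of (3.12) and, when $\theta<1$, of the right side of (3.13). Then $0\le\sigma_\tau\le\Lambda_\tau\sigma_{\tau-1}$ at every eigenvalue outside $Z_{\tau-1}$. By (II) the bounds telescope in $\tau$, giving

$$\prod_\tau\Lambda_\tau\le\big[(1+\kappa)\,\kappa\,(1+1/h)^8\big]^j\le B^{10j}.$$

By (3.7), the eigenvalues in $Z_{\tau-1}$ contribute at most $S$ to the last integral in (3.11). By (3.8), the others contribute at most $\Lambda_\tau(V_{\tau-1}+S)$. Thus

$$V_\tau+S\le\Lambda_\tau\big[(V_{\tau-1}+S)+3S\big].$$

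Starting from (3.10) we reach $V_t+S\le B^{10j}(Q+3St)\le tB^{12j+3}$. Substitution in (3.9) completes the proof. ■

**Lemma 4** *Let $h_+,h_-,\eta>0$. Let the polynomial $P$ have only real zeros and be positive on $[x-h_-,x+h_+]$. Then*

$$P(x)\ge|P(x+i\eta)|^{\alpha}\,\min\{P(x-h_-),P(x+h_+)\}^{1-\alpha},$$

*where $\alpha\equiv h_+h_-\big/\big(h_+h_-+\eta^2+\eta|h_+-h_-|/2\big)$.*

*Proof* On $-1/h_-<v<1/h_+$ consider

$$\varphi(v)\equiv\frac\alpha2\log(1+\eta^2v^2)+(1-\alpha)\frac{h_-\log(1-h_+v)+h_+\log(1+h_-v)}{h_++h_-}.$$

We have $\varphi(0)=0$ and

$$\varphi'(v)=v\left[\frac{\alpha\eta^2}{1+\eta^2v^2}-\frac{(1-\alpha)h_+h_-}{(1-h_+v)(1+h_-v)}\right].$$

Moreover

$$(1-h_+v)(1+h_-v)\le1+|h_+-h_-||v|\le(1+\eta^2v^2)\Big(1+\frac{|h_+-h_-|}{2\eta}\Big).$$

The choice of $\alpha$ therefore makes the bracket nonpositive, and $\varphi\le0$. Summing $\varphi(1/(\xi-x))$ over the zeros $\xi$ of $P$ gives

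$$\alpha\log|P(x+i\eta)|+(1-\alpha)\frac{h_-\log P(x+h_+)+h_+\log P(x-h_-)}{h_++h_-}\le\log P(x).\qquad■$$

*Proof of Theorem 1* Take $h_+=(a_+-x)/2$, $h_-=(x-a_-)/2$ and $\eta=\max\{8/s',\,d(x)/2\}$. Put $K\equiv\sqrt t\,(20\kappa/d(x))^{6k+2}$. Since $d(x\pm h_\pm)\ge d(x)/2$, Lemmas 3 and 2 give

$$P_t(x\pm h_\pm)\ge\|r_t\|/K,\qquad|P_t(x+i\eta)|\ge e^{ts'\eta/8}\,\|r_t\|/K .$$

By Lemma 4, $P_t(x)\ge e^{\alpha ts'\eta/8}\|r_t\|/K$. Now $\min h_\pm\le\eta\le8/s'+\min h_\pm$ and $h_++h_-=\omega/2$, so the denominator of $\alpha$ is at most $\eta(8/s'+3\omega/4)$. Hence

$$\frac{\alpha s'\eta}{8}\ge\frac{s'^2h_+h_-}{64+6s'\omega}=\gamma(x).\qquad■$$

**Comments**

The vector $r_t/F_t(z)$ is a residual for the shifted matrix $A-zI$, as in the method of Frommer and Glässner [9]. Lemma 2 says that these residuals converge for suitable complex shifts. For a real shift in the window they have peaks whenever a retained value passes close to the shift, much like the conjugate gradient peaks explained in [16]. Theorem 1 shows that the factor $q_t$ accounts for the whole difficulty: once it is divided out, a geometric bound remains.

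## 4. Convergence of the Harmonic Ritz Pairs

The best factor by which a filter of degree $s$ can damp all the unwanted eigenvalues, relative to a point $x\in J$, is

$$\rho(x)\equiv\min_{\psi\in\mathbb P_s,\ \psi(x)=1}\ \max_{\lambda\in U}|\psi(\lambda)|. \tag{4.1}$$

To construct such a filter one would have to know $U$. The restarted process attains its rate without that knowledge.

Suppose that $k\ge1$, and that there are at least $k_+$ positive and $k_-$ negative eigenvalues, so that $W$ has $k$ members. Let $c$ and $\gamma_*$ be the least values of $c_i$ and of $\gamma(\lambda_i)$ over $W$. Let $\Delta\le1$ be the least distance between two points of $W\cup\{a_-,a_+\}$. Define the *delay*

$$t_0\equiv\left\lceil\frac2{\gamma_*}\Big((8k+6)\log\frac{20\kappa}{\Delta}+\log\frac1c\Big)\right\rceil. \tag{4.2}$$

**Theorem 2** *Assume (A) and (B), and let $W$ have $k\ge1$ members. For every $t\ge t_0$ and every $\lambda_i\in W$ the pair $(\theta_i^{(t)},y_i^{(t)})$ exists, and*

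$$\tan\angle(y_i^{(t)},u_i)\le\rho(\lambda_i)^{\,t-t_0},\qquad|\theta_i^{(t)}-\lambda_i|\le\rho(\lambda_i)^{\,2(t-t_0)}. \tag{4.3}$$

*Moreover $\|r_t\|=O(\rho(0)^t)$, and $\rho(x)\le e^{-\gamma(x)}<1$ throughout $J$.*

In particular, the Lehmann intervals between 0 and the $\theta_i^{(t)}$ (see [16, Section 7]) shrink to the exact intervals between 0 and the $\lambda_i$, even when the storage is fixed.

**Justification**

Put $B\equiv20\kappa/\Delta$ and $E_t(x)\equiv\|r_t\|/P_t(x)$. We use the elementary fact that

$$|\lambda|<1,\quad|\theta-\lambda|\ge\Delta/2\quad\Longrightarrow\quad|1-\lambda/\theta|\ge\frac{|\theta-\lambda|}{1+|\theta-\lambda|}\ge\frac\Delta4. \tag{4.4}$$

*The right eigenvalues are found.* From (3.1), $\gamma_*\ge\Delta^2/304\ge B^{-2}$. Since $te^{-\gamma_*t}\le1/\gamma_*$, Theorem 1 gives, for $t\ge t_0$ and $\lambda_i\in W$,

$$E_t(\lambda_i)\le B^{6k+3}e^{-\gamma_*t/2}\le c\,B^{-2k-3}. \tag{4.5}$$

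The component of $r_t$ along $u_i$ is $c_iq_t(\lambda_i)P_t(\lambda_i)$. Therefore $|q_t(\lambda_i)|\le B^{-2k-3}<(\Delta/4)^k$. By (4.4), $q_t$ has a zero at distance less than $\Delta/2$ from each of the $k$ wanted eigenvalues. These neighborhoods are disjoint and $\deg q_t\le k$, so

$$\deg q_t=k,\qquad|\theta_i^{(t)}-\lambda_i|<\Delta/2\qquad(t\ge t_0,\ \lambda_i\in W). \tag{4.6}$$

*The rate after the delay.* Fix $x\in J$, and now put

$$w\equiv\prod_{\lambda_i\in W}(1-\lambda/\lambda_i),\quad\sigma_t\equiv q_tw\frac{\lambda}{\lambda-x},\quad\hat P_t\equiv\frac{P_t}{P_t(x)},\quad V_t\equiv\int_U\hat P_t^2\sigma_t,$$

where $\int_U$ restricts the sum to $U$. By (4.6), $\sigma_t>0$ on $U$ for $t\ge t_0$. Lemma 1 at the point 0 gives $\|r_t\|^2=\int_UP_t^2q_tw$. Since $d(x)\le1-x/\lambda\le2\kappa$ on $U$,

$$d(x)V_t\le E_t(x)^2\le2\kappa V_t. \tag{4.7}$$

Let $t>t_0$, and let $\psi$ be a real minimizer in (4.1). Lemma 1 with $f_1=wP_t$ and $f_2=\psi wP_{t-1}$ gives

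$$V_t=\int_U\hat P_t\,\psi\,\hat P_{t-1}\,\sigma_t .$$

(If $x\in W$, apply the lemma at a nearby point $z$, cancel $w(z)$, and let $z\to x$.) By the Cauchy–Schwarz inequality,

$$V_t\le\rho(x)^2\,\max_U\frac{q_t}{q_{t-1}}\;V_{t-1}.$$

A positive zero moving from $\theta$ to $\theta'\le\theta$ contributes a factor of at most

$$\frac{\theta}{\theta'}\cdot\frac{a_+-\theta'}{a_+-\theta}$$

to this maximum. These factors telescope, and by (I) and (4.6) their product over all $t>t_0$ is at most $2\kappa$. Negative zeros are treated in the same way. With (4.7) we obtain

$$E_t(x)^2\le\frac{(2\kappa)^{k+1}}{d(x)}\,\rho(x)^{2(t-t_0)}E_{t_0}(x)^2 .$$

At $x=0$ this is the assertion about $\|r_t\|$. At $x=\lambda_i$ the first factor is at most $B^{2k}$, so (4.5) gives

$$E_t(\lambda_i)\le c\,B^{-k-3}\rho(\lambda_i)^{t-t_0}. \tag{4.8}$$

*The vectors and values.* Write $y=y_i^{(t)}$ and $\theta=\theta_i^{(t)}$. By (2.2), $(I-A/\theta)y=r_t$. By (4.4) and (4.6), the part of $y$ orthogonal to $u_i$ has norm at most $4\|r_t\|/\Delta$. For the same reason, its component along $u_i$ has modulus at least $c\,(\Delta/4)^{k-1}P_t(\lambda_i)$. So (4.8) gives

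$$\tan\angle(y,u_i)\le B^{-3}\rho(\lambda_i)^{t-t_0}.$$

The number $1/\theta$ is the Rayleigh quotient of $A^{-1}$ at $Ay$, and $|\theta\lambda_i|<1$. Hence

$$|\theta-\lambda_i|\le|1/\theta-1/\lambda_i|\le2\kappa\sin^2\angle(Ay,u_i)\le2\kappa^3\tan^2\angle(y,u_i),$$

which completes (4.3).

*The bound on $\rho$.* Take the Chebyshev polynomial of degree $\lfloor s/2\rfloor\ge s'/2$ in the variable $1+(\lambda-a_-)(a_+-\lambda)$. It is bounded by 1 on $U$. With $\delta^2\equiv(x-a_-)(a_+-x)$ we have $\delta\le\omega/2\le1$ and $1+\delta^2\ge\cosh\delta$, so its value at $x$ is at least $\cosh(s'\delta/2)$. Since $\log\cosh v\ge v^2/(2+v)$ for $v\ge0$,

$$\log\frac1{\rho(x)}\ge\frac{s'^2\delta^2}{8+s'\omega}\ge\gamma(x).\qquad■$$

**Comments**

Let $g\equiv\min_Wd(\lambda_i)$ be the gap between the wanted eigenvalues and the ends of the window. Then $(\lambda_i-a_-)(a_+-\lambda_i)\ge g\omega/2$. So the basic process brings all $k$ tangents below $\varepsilon<1$ with

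$$O\!\left(s+\Big(\frac1g+\frac1{s\,g\,\omega}\Big)\Big(k\log\frac{2\kappa}\Delta+\log\frac1{c\,\varepsilon}\Big)\right) \tag{4.9}$$

products with $A$, the implied constant being absolute. Gaps between wanted eigenvalues, and their distance from the target, enter only through a logarithm.

If $A$ has order $n$ and $b$ is uniformly distributed on the unit sphere, then almost surely every distinct eigenvalue of $A$ is present. Also $c\ge p/(k\sqrt n)$ with probability at least $1-p$. Thus $n$, too, enters only through a logarithm.

## 5. The Slowest Starting Vectors

The rate in Theorem 2 is the exact worst case for each spectrum.

**Theorem 3** *Let $W$ have $k$ members and $U$ at least $s+1$, and let $x\in J$ and $0<\varepsilon<1$. There is a starting vector in the span of the $u_i$, with a nonzero component along every wanted one, for which the basic process does not terminate and*

$$\liminf_{t\to\infty}\big(\|r_t\|/P_t(x)\big)^{1/t}\ge(1-\varepsilon)\rho(x).$$

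*If $x=\lambda_i\in W$, the same lower bound holds for $\big(\tan\angle(y_i^{(t)},u_i)\big)^{1/t}$.*

**Justification**

We adapt the two-step periodicity that Forsythe [8] found for restarted conjugate gradients on $s+1$ eigenvalues. For use in Section 6 we treat ordinary Ritz values at the same time.

Let the eigenvalues present in $b$ consist of a set $X$ of $k$ points and a set $Y$ of $s+1$ further points. Consider two processes.

**(H)** The basic process, with $X=W$. Put $\phi(\lambda)\equiv\lambda$.

**(O)** The ordinary restarted process with $m_t=k+s$ that retains the $k$ largest Ritz values, $X$ being the $k$ largest eigenvalues. Put $\phi(\lambda)\equiv1$.

In case (O) the zeros of $q_t$ and $p_t$ are the retained and the discarded Ritz values, and again $D_t=p_tD_{t-1}$. Put $\Omega\equiv\prod_{\xi\in Y}(\lambda-\xi)$, and let $\psi_*\in\mathbb P_s$ interpolate $\operatorname{sign}(\phi\,\Omega')$ on $Y$.

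**Lemma 5** *In either case, for any prescribed tolerance, there is a nonempty open set of starting vectors in the span of these $k+s+1$ eigenvectors with the following properties. The process does not terminate. In every cycle the retained values are within the tolerance of the respective points of $X$, and a multiple of $p_t$ is within the tolerance of $\psi_*$.*

*Proof* Let $w\equiv\prod_{\xi\in X}(1-\lambda/\xi)$. Fix nonzero components on $X$. On $Y$ take $c_i^2$ nearly proportional to $1/|\phi\,w^2\Omega'|(\lambda_i)$, with a small constant of proportionality, and then normalize.

As that constant tends to zero, $\mathcal K^k(b)$ tends to the invariant subspace of $X$. Its harmonic or ordinary Ritz values therefore tend to $X$. By the minimax principle, the retained values move monotonically and lie between these values and the respective points of $X$. Normalize $q_t(0)=1$. On $Y$ we can then make both $\sup_t|q_t/w-1|$ and $\sum_t|\log(q_{t+1}/q_t)|$ as small as we like.

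Suppose that $D_{t-1}$ vanishes at no eigenvalue. The numbers $c_i^2(\phi\,q_tp_tD_{t-1}^2)(\lambda_i)$ are not all zero, since $\deg q_tp_t\le k+s$. They annihilate $\mathbb P_{k+s-1}$, by (2.1) in case (H) and by the Galerkin condition in case (O). On $k+s+1$ points the only such functionals are multiples of the divided difference. Hence

$$c_i^2\,(\phi\,q_tD_tD_{t-1})(\lambda_i)=\frac{\nu_t}{(w\Omega)'(\lambda_i)},\qquad\nu_t\ne0. \tag{5.1}$$

By induction no $D_t$ vanishes at an eigenvalue, and the process does not terminate.

On $Y$ we have $(w\Omega)'=w\Omega'$. So our choice of the $c_i$ makes $|D_1|$ nearly constant on $Y$, in the relative sense, and $D_0=1$. Dividing successive instances of (5.1) gives

$$\frac{D_{t+1}}{D_{t-1}}=\frac{\nu_{t+1}}{\nu_t}\,\frac{q_t}{q_{t+1}}\quad\text{on }Y.$$

Thus $|D_t|$, and with it $|p_t|=|D_t/D_{t-1}|$, is nearly constant on $Y$, uniformly in $t$. By (5.1) the signs of $p_t$ on $Y$ are those of $\pm\phi\,\Omega'$. Since values on $Y$ determine a member of $\mathbb P_s$, a multiple of $p_t$ is close to $\psi_*$. The conditions placed on $b$ are open ones. ■

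*Proof of Theorem 3* Problem (4.1) is one of uniform approximation from a real space of dimension $s$. Its value is therefore unchanged when $U$ is replaced by a suitable subset $Y$ of $s+1$ points [7, Ch. 3]. With the Lagrange polynomials $\ell_\xi$ for $Y$,

$$\frac1{\rho(x)}=\sum_{\xi\in Y}|\ell_\xi(x)|,\qquad\ell_\xi(x)=\frac{\Omega(x)}{(x-\xi)\Omega'(\xi)}.$$

Since $\xi-x$ has the sign of $\xi$, in case (H) we have $|\psi_*(x)|=1/\rho(x)$.

Lemma 5 now provides a starting vector with $|p_t(\xi)|\ge(1-\varepsilon)\rho(x)\,p_t(x)$ for all $t$ and all $\xi\in Y$. Fix one $\xi\in Y$. The components of $r_t$ and of $y_i^{(t)}$ at $\xi$ are at least a fixed multiple of $|P_t(\xi)|$ in modulus. The component of $y_i^{(t)}$ along $u_i$ is at most a fixed multiple of $P_t(\lambda_i)$ in modulus. Both assertions follow. ■

**Comments**

The proof also works for $s=1$. In that case $\rho(x)=1$ whenever $U$ has points of both signs, so two new steps per cycle are necessary for a uniform geometric rate.

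Theorem 3 also measures the quality of the global exponent $\gamma$. Let $J\subset[-\frac12,\frac12]$, and let $\psi\in\mathbb P_s$ be bounded by 1 on $[-1,1]\setminus J$. The Bernstein–Walsh inequality for the two intervals of length $\frac12$ adjoining $J$ gives $|\psi|\le(1+2\omega)^{s/2}\le e^{s\omega}$ on $J$. If $s\omega\le1$, Bernstein's inequality then gives $|\psi''|\le3es^2$ on $J$, so that

$$|\psi(x)|\le1+5s^2(x-a_-)(a_+-x).$$

Now let $U$ fill $[-1,1]\setminus J$ finely enough. These bounds show that $\log(1/\rho(x))$ is at most an absolute multiple of $\gamma(x)$ in two cases: for all $x\in J$ when $s\omega\le1$, and for all $s$ when $x$ is in the middle half of $J$. In these cases the exponent in Theorem 1 is best possible up to an absolute constant.

## 6. Other Restart Rules

Rule (A) has two ingredients: the values are harmonic, and they are counted separately on the two sides of the target. The conclusion of Theorem 2 can fail when either is given up.

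**Theorem 4** *Let $k\ge1$ and $s\ge2$, and let every cycle have dimension $k+s$. For each of the following rules there are a nonsingular symmetric matrix of order $k+s+1$ and a nonempty open set of starting vectors such that the retained values converge to $k$ eigenvalues, none of which is the eigenvalue nearest zero:*

*(a) retain the $k$ smallest positive ordinary Ritz values;*

*(b) retain the $k$ ordinary Ritz values of least modulus;*

*(c) retain the $k$ harmonic Ritz values of least modulus.*

*In (a) and (b) the missed eigenvalue is the smallest positive one.*

Rule (a) differs from the basic process with $k_+=k$, $k_-=0$ only in its use of ordinary Ritz values. By Theorem 2 the harmonic version succeeds from the very same starting vectors. This gives a precise form to Morgan's suggestion.

Rule (c) is the customary one in [1,14]. It may divide the $k$ places wrongly between the two sides, but it cannot skip an eigenvalue on either side.

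**Corollary 2** *Let $k\ge1$ and $s\ge2$, and suppose that no two eigenvalues have the same modulus. If the process with rule (c) and $m_t=k+s$ does not terminate, then there are $k_+,k_-$ with sum $k$ such that the retained values converge to the $k_+$ smallest positive and the $k_-$ largest negative eigenvalues. With $\rho$ defined for this division, $\tan\angle(y_i^{(t)},u_i)=O(\rho(\lambda_i)^t)$.*

**Justification**

*Proof of Theorem 4* Put $\delta\equiv1/(16(k+3)s^2)$ and $X\equiv\{2\delta,3\delta,\dots,(k+1)\delta\}$. Let $\lambda_*\equiv\delta$ for (a) and (b), and $\lambda_*\equiv-\delta$ for (c). Let $Y$ be the $s+1$ extreme points of the Chebyshev polynomial of degree $s$ for $[-\frac12,\lambda_*]$. Take $A$ diagonal with spectrum $X\cup Y$. The eigenvalue nearest zero is $\lambda_*\in Y$.

Apply Lemma 5, using (O) for (a) and (b), and (H) with $k_+=k$, $k_-=0$ for (c). In each case $\phi$ has one sign on $Y$, so $\pm\psi_*$ is that Chebyshev polynomial. Its largest zero is

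$$\lambda_*-\big(\lambda_*+\tfrac12\big)\sin^2\frac{\pi}{4s}\le\delta-\frac1{16s^2}=-(k+2)\delta .$$

For a small enough tolerance, therefore, every retained value is positive, and every discarded value is negative and of larger modulus than all the retained ones. So the process of Lemma 5 makes, in every cycle, exactly the choice prescribed by the rule in question.

Finally, $|\psi_*|=1$ on $Y$ and $|\psi_*|>1$ on $X$. Each component of $D_t(A)b$ on $X$ thus grows geometrically relative to all those on $Y$. For $\xi\in X$ the retained subspace contains the vector given by the polynomial $D_tw/(1-\lambda/\xi)$, and its direction tends to the eigenvector for $\xi$. The retained values therefore converge to $X$. ■

*Proof of Corollary 2* We first show that the residuals tend to zero, by an argument of the type used in [6] and [2,3]. Let $\Pi_t$ be the orthogonal projector onto $A\mathcal K_t$. The retained numbers $1/|\theta_i|$ are the $k$ largest singular values of $\Pi_tA^{-1}\Pi_t$. The orthonormal vectors $v_i\equiv Ay_i/\|Ay_i\|$ lie in $A\mathcal K_{t+1}$, so these singular values do not decrease with $t$. They are bounded by $\kappa$, and hence converge.

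Each residual $e_i\equiv A^{-1}v_i-v_i/\theta_i$ is a multiple of $r_t$ and is orthogonal to $v_i$. By Ky Fan's maximum principle, the sum of the squares of the $k$ largest singular values in cycle $t+1$ is at least

$$\sum_i\|\Pi_{t+1}A^{-1}v_i\|^2=\sum_i\theta_i^{-2}+\sum_i\|\Pi_{t+1}e_i\|^2 .$$

Since $s\ge2$ we have $A^2e_i\in A\mathcal K_{t+1}$, and so

$$\|\Pi_{t+1}e_i\|\ge\|Ae_i\|^2/\|A^2e_i\|\ge\|e_i\|/\kappa .$$

Thus $e_i\to0$, and the retained values approach the spectrum. Their ordered moduli converge and the eigenvalues have distinct moduli, so their signs are eventually constant.

From some cycle on, the process is therefore the basic process for fixed $k_+$ and $k_-$. Theorem 2 applies with the starting vector of that cycle. An eigenvalue present in $b$ but absent from that vector was once a discarded value, so its modulus exceeds that of every limit. Hence no eigenvalue is skipped. Removing such eigenvalues from $U$ does not increase $\rho$. ■

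## 7. Conclusions

For a symmetric matrix and a target outside its spectrum, harmonic restarts that retain prescribed numbers of values on each side, and take at least two new steps per cycle, find the nearest eigenvalues present in the starting vector on each side. The delay is bounded by (4.2). The rate that follows is that of the best filter of degree $s$, and for the basic process this is the exact worst case. The same analysis shows that deflated restarting under rule (A) gives the MR method a deflated rate for every right hand side. Ordinary Ritz values carry no such guarantee of finding the wanted eigenvalues.

There is one practical consequence. Selecting harmonic Ritz values by modulus alone can lose the nearest eigenvalue, while counting them on each side of the target cannot lose a wanted one. Taking $k_+=k_-=k_0$ guarantees the $k_0$ nearest eigenvalues present in the starting vector.

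The numerical constants have not been optimized. We have not shown that the delay is of the best order when the cycles are long and a wanted eigenvalue is close to an end of the window. Rounding errors, preconditioning and block versions remain to be treated.
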